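# OPTIMAL SEQUENTIAL HEURISTICS FOR RANDOM QUADRATIC 0-1 PROGRAMS AND THE LIMITING VALUE OF STEEPEST ASCENT ON RANDOM MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest ascent starts at the centre of the hypercube and always fixes the variable with the largest gain. We compare it with all *sequential* heuristics, which know the gradient at the centre and see a quadratic coefficient only after fixing one of its two variables for good. If these coefficients are i.i.d., symmetric, integrable and independent of that gradient, steepest ascent has the largest expected value in this class, in every dimension. We then consider maximum cut with i.i.d. weights of variance $\sigma_w^2>0$, drawn from a fixed law with nonnegative mean or from $G(n,p)$ with $np(1-p)\to\infty$. The cut found exceeds half the total weight by $(\kappa/2+o(1))\sigma_w n^{3/2}$, and no sequential heuristic has a larger constant. Here $\kappa$ is the area under the barrier that reflected Brownian motion first meets at a time uniform on $[0,1]$. We prove $0.647<\kappa<0.697$. Finally, for Gaussian problems with a prescribed linear part of norm at most $n$, we give an $O(n^3)$ heuristic that asymptotically does at least as well in expectation as every sequential heuristic that knows the row sums.

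**Key words:** quadratic 0-1 programming, maximum cut, greedy heuristics, average-case analysis, inverse first-passage problem.

**1. Introduction.** We study constructive heuristics for the problem

$$\max\ f(x)=\sum_{i<j}q_{ij}x_ix_j+\sum_i c_ix_i,\qquad x\in\{0,1\}^n. \tag{1}$$

Palubeckis (1992) proposed two of them. Heuristic $A1$ is steepest ascent from the point $x=1/2$. Heuristic $A2$ makes one greedy pass for each *shell* $\sum x_i=r$ and keeps the best result. He measured a solution by $K=(f(x^0)-f(x))/(f(x^0)-f(1/2))$, where $x^0$ is optimal, and showed that for both heuristics $K$ approaches 1 in the worst case. Yet $A1$ beat local improvement in his experiments on random problems.

The worst case is now well understood. One can guarantee $1-K=\Omega(1/\log n)$ (Charikar and Wirth, 2004), and little more unless NP has quasi-polynomial algorithms (Minzer and Zheng, 2024). The good behaviour of $A1$ on random problems has, to our knowledge, remained an experimental fact. The same selection rule underlies the greedy method of Merz and Freisleben (2002) and the max-cut heuristic SG3 of Kahruman et al. (2007). Wang, Wu and Zuo (2023) observed that it also underlies the Clifford circuit algorithm of Muñoz-Arias, Kourtis and Blais (2024).

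The standard benchmark is the Sherrington–Kirkpatrick problem of maximizing $n^{-3/2}\sum_{i<j}J_{ij}s_is_j$ over $s\in\{-1,1\}^n$, with independent standard normal $J_{ij}$. Its optimum tends to the Parisi constant $P_*$ (Talagrand, 2006), numerically $0.763$ (Crisanti and Rizzo, 2002). Fixing the variables greedily in a prescribed order gives $\frac23\sqrt{2/\pi}\approx0.532$, and rounding the leading eigenvector gives $2/\pi\approx0.637$ (Aizenman, Lebowitz and Ruelle, 1987). On sparse random graphs, the prescribed order was analysed by Coppersmith et al. (2004), and adaptive orders for degrees 3 and 4 by Díaz et al. (2003). The message passing algorithm of Montanari (2019) approaches $P_*$ under an assumption on the Parisi measure. It uses the whole matrix many times before fixing any variable, and we do not improve on it.

In this paper we ask what $A1$ achieves, and whether any other rule for fixing variables achieves more from the same information. Section 3 shows that for symmetric coefficients independent of the gradient at the centre no rule does, even with unlimited computing time. Section 4 finds the limiting value of $A1$ on random max-cut. Section 5 proves that this value exceeds that of eigenvector rounding. Section 6 treats a Gaussian version of Palubeckis's first test set, where a two-sided form of $A2$ is asymptotically at least as good as every such rule.

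**2. Sequential heuristics.** Put $q_{ji}=q_{ij}$, $b_i=\sum_{j\ne i}q_{ij}$ and $s_i=2x_i-1$. Then

$$f(x)-f(1/2)=H(s):=\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i,$$

where $J_{ij}=q_{ij}/4$ and $h_i=(2c_i+b_i)/4$. In Sections 3–5 the $J_{ij}$, $i<j$, are i.i.d. and $h$ is fixed. A random $h$ independent of $J$ is covered by conditioning. Maximum cut with weights $w_{ij}$ is the case $J_{ij}=-w_{ij}/2$, $h=0$, and there $f(1/2)$ is half the total weight.

Let $I_k$ be the set of free indices after $k$ steps, so $I_0=\{1,\dots,n\}$. In step $k$, a *sequential heuristic* chooses an index $j_k\in I_{k-1}$ and its final value $s_{j_k}$. It is then shown the coefficients $J_{ij_k}$, $i\in I_k$. The choice may be any measurable function of $h$, of the coefficients shown earlier and of independent random numbers. Conditionally on everything up to and including the $k$-th choice, the coefficients shown next are i.i.d. with the original law.

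The *field* of a free variable is $h_i(k)=h_i+\sum_{l\le k}J_{ij_l}s_{j_l}$, and

$$H(s)=\sum_{k=1}^n s_{j_k}h_{j_k}(k-1). \tag{2}$$

In this notation $A1$ is the following sequential heuristic, which takes $O(n^2)$ operations.

Step 1. Set $k=1$.

Step 2. Choose $j_k\in I_{k-1}$ and $s_{j_k}\in\{-1,1\}$ maximizing $s_{j_k}h_{j_k}(k-1)$.

Step 3. If $k=n$, stop. Otherwise update the fields, increase $k$ by 1 and return to Step 2.

Ties may be broken by any rule that uses only the information available to a sequential heuristic.

**3. Optimality in every dimension.** Fixing a variable early forfeits the later growth of its field. One might therefore expect some other order to pay off. An exchange argument shows that none does.

PROPOSITION 1. Let the $J_{ij}$ be i.i.d., symmetric about 0 and integrable. For every $n$ and $h$, heuristic $A1$ maximizes $\mathbf E H(s)$ over all sequential heuristics.

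Denote this maximum by $V_n(h)$. Suppose also that $|J_{ij}|\le a$, or that $J_{ij}$ is normal with variance $a^2$. Then every sequential heuristic satisfies

$$\mathbf P\{H(s)\ge V_n(h)+\lambda\}\le \exp(-\lambda^2/(a^2n^2)),\qquad\lambda>0. \tag{3}$$

For $A1$ the same bound holds for the event $H(s)\le V_n(h)-\lambda$.

*Proof.* (i) Let $V_0=0$. For $y\in\mathbb R^m$ define

$$V_m(y)=\max_j\{|y_j|+W_{m-1}(y_{-j})\},\qquad W_m(y)=\mathbf E V_m(y+\zeta), \tag{4}$$

where $y_{-j}$ omits the $j$-th coordinate and $\zeta$ has independent coordinates distributed as $J_{12}$. By induction, $V_m$ and $W_m$ are invariant under permutations and sign changes of the coordinates, and are 1-Lipschitz in each coordinate.

Let $|y_j|\ge|y_i|$. Up to these symmetries, $y_{-i}$ is obtained from $y_{-j}$ by replacing $|y_i|$ with $|y_j|$. Hence

$$W_{m-1}(y_{-i})-W_{m-1}(y_{-j})\le|y_j|-|y_i|.$$

Thus every index with the largest $|y_j|$ attains the maximum in (4).

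Let $Z_k$ be the sum of the first $k$ terms of (2) plus $V_{n-k}((h_i(k))_{i\in I_k})$. By (4) and the symmetry of the law, $Z_k$ is a supermartingale for every sequential heuristic. By the preceding paragraph it is a martingale for $A1$. Since $Z_0=V_n(h)$ and $Z_n=H(s)$, the first claim follows.

(ii) Given the past and the $k$-th choice, $Z_k$ is a function of $n-k$ independent coefficients and is 1-Lipschitz in each. By the bounded differences inequality, or by Gaussian concentration, its centred moment generating function at $t$ is at most $\exp(t^2a^2(n-k)/2)$. Since $\sum_k(n-k)\le n^2/2$, the exponential Markov inequality gives both tail bounds. ∎

**4. The limiting value.** Let $B$ be standard Brownian motion started at 0. Anulova (1980) proved that every probability law on $(0,\infty)$ is the law of

$$\tau=\inf\{t>0:\ |B_t|\ge\beta(t)\}$$

for some lower semicontinuous function $\beta$ with values in $[0,\infty]$. Fix such a $\beta$ for the uniform law on $(0,1)$.

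Semicontinuity gives $|B_\tau|\ge\beta(\tau)$. Strict inequality forces $\liminf_{t\uparrow\tau}\beta(t)>\beta(\tau)$. A function has only countably many such points, and $\tau$ has no atoms. So $|B_\tau|=\beta(\tau)$ almost surely, and we define

$$\kappa=\mathbf E|B_\tau|=\int_0^1\beta(t)\,dt .$$

In this section $h=0$ and $J_{ij}=\sigma(\xi_{ij}-\mu)$, where $\sigma>0$ and the $\xi_{ij}$ are i.i.d. with mean 0 and variance 1. Symmetry is not required. The law, $\sigma$ and $\mu$ may depend on $n$, subject to

$$\mathbf E[\xi_{12}^2;\ |\xi_{12}|>\varepsilon\sqrt n]\to0\quad\text{for every }\varepsilon>0, \tag{5}$$

$$\text{either }\mu=0,\quad\text{or }\ \mu\sqrt n\to+\infty\ \text{ and }\ \mu/\sqrt n\to0. \tag{6}$$

PROPOSITION 2. Assume $h=0$, (5) and (6). Then, uniformly over all sequential heuristics,

$$\mathbf E\big(H(s)/(\sigma n^{3/2})-\kappa\big)_+\to0 .$$

For $A1$, moreover, $\mathbf E\,|H(s)/(\sigma n^{3/2})-\kappa|\to0$.

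In particular, $\kappa$ does not depend on the choice of $\beta$. The assumptions hold for max-cut with any fixed weight law of nonnegative mean and finite variance $\sigma_w^2>0$, with $\sigma=\sigma_w/2$. They also hold for $G(n,p)$ when $np(1-p)\to\infty$. If this graph has edge set $E$, then with probability tending to 1 the cut found by $A1$ has size

$$|E|/2+(\kappa/2+o(1))\sqrt{p(1-p)}\;n^{3/2}.$$

We regard the fields as diffusing particles, one of which is removed in each step. For Brownian particles, Klump (2023) showed that removing the outermost particle leads to an inverse first-passage problem. Berestycki et al. (2022) study a related branching system through its distribution function. Beiglböck et al. (2018) show that barriers solve optimal stopping problems in which the law of the stopping time is prescribed. Here we must handle arbitrary rules, non-Gaussian steps and the feedback caused by $\mu$, and we do so by an energy estimate.

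Put

$$y_i(k)=n^{-1/2}\sum_{l\le k}\xi_{ij_l}s_{j_l},\qquad Y_k=y_{j_k}(k-1),\qquad M_k=\sum_{l\le k}s_{j_l}.$$

Then $h_i(k)=\sigma\sqrt n\,(y_i(k)-\mu M_k/\sqrt n)$ and

$$\frac{H(s)}{\sigma n^{3/2}}=\frac1n\sum_ks_{j_k}Y_k-\frac{\mu(M_n^2-n)}{2n^{3/2}}. \tag{7}$$

Each step adds $1/n$ to the conditional mean of each free $y_i^2$, so

$$\mathbf E\sum_kY_k^2\le n. \tag{8}$$

Heuristic $A1$ gives the value $+1$ only to a rightmost particle, and $-1$ only to a leftmost one. When $\mu\sqrt n\to\infty$, it also keeps the two values balanced. Indeed, let $M^*=\max_k|M_k|$. For each integer $0\le l<M^*$, some step raises $|M|$ from $l$ to $l+1$. The gain of that step is nonnegative, so $|Y_k|\ge\mu l/\sqrt n$ there. By (8), $\mathbf E(M^*-1)^3\le3n^2/\mu^2$. In the second case of (6) this gives

$$\mathbf EM^*/n\to0,\qquad \mu\,\mathbf E(M^*)^2/n^{3/2}\to0. \tag{9}$$

A *test function* is a Lipschitz function $g$ whose derivative has bounded support. Call it a *bell* if it is even and nonincreasing on $[0,\infty)$. Define

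$$\Delta_k(g)=\frac1n\sum_{i\in I_k}g(y_i(k))-\mathbf E[g(B_{k/n});\ \tau>k/n].$$

LEMMA. Under the assumptions of Proposition 2, the following hold uniformly in $k$.

(a) For every bell $g$, $\mathbf E(\Delta_k(g))_+\to0$, uniformly over all sequential heuristics.

(b) For $A1$ with $\mu=0$ and every bell $g$, $\mathbf E(-\Delta_k(g))_+\to0$.

(c) For $A1$ with $\mu\sqrt n\to\infty$ and every test function $g$, $\mathbf E|\Delta_k(g)|\to0$.

*Proof.* (i) *Smoothed distribution functions.* Fix $\varepsilon\in(0,1)$. Choose a smooth odd nondecreasing function $S$ with $S(x)=\operatorname{sgn}x$ for $|x|\ge\varepsilon$. In parts (i)–(iii), the terms $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$, but are uniform in $x$, in $k$ and in the heuristic. Put

$$v(t,x)=\mathbf E[S(x-B_t);\ \tau>t],\qquad R(x,a)=\tfrac12\big(S(x-a)+S(x+a)\big).$$

For $a\ge0$ we have $xR(x,a)\ge0$ and $|R|\le1$, and $R(x,a)=0$ for $|x|\le a-\varepsilon$. The function $v$ is odd in $x$ and satisfies $|v|\le1-t$. For $t>0$ and $|x|\ge\beta(t)+\varepsilon$ it equals $(1-t)\operatorname{sgn}x$. Itô's formula for $S(x-B_{t\wedge\tau})$ and the symmetry of $B$ give

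$$v(t,x)=S(x)+\int_0^t\big(\tfrac12v_{xx}(t',x)-R(x,\beta(t'))\big)\,dt'. \tag{10}$$

Thus $v$ is Lipschitz in $t$, uniformly in $x$. Differentiating (10) twice in $x$ shows the same for $v_{xx}$.

In cases (a) and (b), put

$$U_k(x)=\frac1n\sum_{i\in I_k}R(x,|y_i(k)|),\qquad\Omega=(0,\infty),\qquad T=\infty,$$

and take $\theta=1$ in (a) and $\theta=-1$ in (b). In case (c), put

$$U_k(x)=\frac1n\Big(\sum_{i\in I_k}S(x-y_i(k))-M_k\Big),\qquad\Omega=\mathbb R,$$

let $\theta$ be either sign, and let $T$ be the first $k$ with $|M_k|>\varepsilon n/2$. By (9), $\mathbf P\{T\le n\}\to0$. In all cases $|U_k|\le1$, and $|U_k|\le1-k/n+\varepsilon/2$ for $k<T$.

Let $D_k=U_k-v(k/n,\cdot)$, $\Theta(d)=(d-\varepsilon)_+^2$ and $\omega(x)=1/\cosh x$. We estimate the energy

$$\mathcal E_k=\int_\Omega\Theta(\theta D_k(x))\,\omega(x)\,dx,\qquad \mathcal E_0=0.$$

(ii) *One step.* Let $k<T$ and $t=k/n$. Condition on the past and on the next choice, which removes a particle at position $Y$ and gives it the sign $s$. The removal changes $U_k$ by $-\rho/n$. Here $\rho(x)=R(x,|Y|)$ in cases (a) and (b), and $\rho(x)=S(x-Y)+s$ in case (c).

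The remaining particles then make independent steps distributed as $s\xi_{12}/\sqrt n$. By Taylor's formula and (5),

$$\mathbf ES(z\pm\xi_{12}/\sqrt n)=S(z)+S''(z)/(2n)+o(1/n)$$

uniformly in $z$. Together with (10), this gives

$$D_{k+1}-D_k=\frac{D_k''}{2n}-\frac\rho n+\int_t^{t+1/n}R(\cdot,\beta(t'))\,dt'+N+o(1/n). \tag{11}$$

The noise $N(x)$ has conditional mean 0. Its conditional variance is $O(n^{-2})$, since it is a sum of at most $n$ independent terms of variance $O(n^{-3})$.

We use $\Theta(d+d')\le\Theta(d)+\Theta'(d)d'+d'^2$ and $0\le\Theta'(\theta D_k)\le4$. The square term and the last two terms of (11) contribute $o(1/n)$ to the expected change of the energy.

For the first term of (11), convexity gives $\Theta'(\theta D_k)\,\theta D_k''\le(\Theta(\theta D_k))''$. Integrating twice by parts and using $\omega''\le\omega$, we see that this term contributes at most $\mathcal E_k/(2n)$. There is no boundary term at 0 in cases (a) and (b), because $D_k(0)=0$ and so $\Theta(\theta D_k)$ vanishes near 0.

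(iii) *The removal terms.* Call $x\in\Omega$ *active* if $\theta D_k(x)>\varepsilon$. Only active points contribute to the two remaining terms.

The term with $R$ can increase the energy only where $\theta x>0$ and $|x|>\beta(t')-\varepsilon$. If moreover $|x|\ge\beta(t')+\varepsilon$, then $\theta v(t,x)\ge1-t-O(1/n)$. Hence $\theta D_k(x)\le\varepsilon/2+O(1/n)$, and $x$ is not active for large $n$. Only an interval of length $2\varepsilon$ remains, so this term contributes at most $8\varepsilon/n$.

The term with $\rho$ can increase the energy only where $\theta\rho<0$.

- In case (a) this never happens.
- In case (b), $\rho(x)=0$ for $0<x\le|Y|-\varepsilon$. Since $|Y|$ is maximal, for $x\ge|Y|+\varepsilon$ we have $U_k(x)=1-t\ge v(t,x)$, so $x$ is not active.
- In case (c), $s\rho\ge0$, so we may assume $\theta=-s$. We have $\rho(x)=0$ for $s(x-Y)\le-\varepsilon$. Since $Y$ is extreme in the direction $s$, for $s(x-Y)\ge\varepsilon$ we have $sU_k(x)\ge1-t-\varepsilon/2$, so $x$ is not active.

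Again at most an interval of length $2\varepsilon$ remains. As $|\rho|\le2$, this term contributes at most $16\varepsilon/n$.

On the event $k<T$, the conditional mean of $\mathcal E_{k+1}$ is therefore at most

$$(1+1/(2n))\,\mathcal E_k+(24\varepsilon+o(1))/n.$$

Iterating, we obtain $\mathbf E[\mathcal E_k;\ k<T]\le40\varepsilon+o(1)$.

(iv) *Test functions.* The function $S'/2$ is a probability density on $[-\varepsilon,\varepsilon]$. Hence $\frac12\int gD_k'\,dx$ differs from $\Delta_k(g)$ by at most $C_g\varepsilon$, where $C_g$ denotes constants depending only on $g$. In cases (a) and (b) this uses that $g$ is even. For $k<T$ we have $|D_k(\pm\infty)|\le\varepsilon/2$, and integration by parts gives

$$\Big|\Delta_k(g)+\frac12\int_{\mathbb R} g'D_k\,dx\Big|\le C_g\varepsilon.$$

In cases (a) and (b), $-\frac12\int_{\mathbb R} g'D_k\,dx=\int_0^\infty|g'|D_k\,dx$. In all cases $|g'|\le C_g\omega$, and the Cauchy–Schwarz inequality gives

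$$\int_\Omega(\theta D_k)_+\,\omega\,dx\le\pi\varepsilon+\sqrt{\pi\mathcal E_k}.$$

Finally, $\Delta_k(g)$ is bounded and $\mathbf P\{T\le n\}\to0$. Using both signs $\theta$ in case (c), we find that each expectation in the Lemma is at most $C_g\sqrt\varepsilon+o(1)$. Let $\varepsilon\to0$. ∎

*Proof of Proposition 2.* (i) Fix $\eta\in(0,1)$ and take the bell $g(x)=(2/\eta)(1-|x|/\eta)_+$. Let $\psi''=g$ and $\psi(0)=\psi'(0)=0$. Then $|\psi'|\le1$ and $|x|-\eta\le\psi(x)\le|x|$. By Itô's formula,

$$\mathbf E\psi(B_\tau)=\frac12\int_0^1\mathbf E[g(B_t);\ \tau>t]\,dt. \tag{12}$$

On the other hand,

$$\sum_k\psi(Y_k)=\sum_k\sum_{i\in I_k}\big[\psi(y_i(k))-\psi(y_i(k-1))\big].$$

By (5), each bracket has conditional mean $g(y_i(k-1))/(2n)+o(1/n)$. The centred brackets are orthogonal and have variance at most $1/n$. Comparison with a Riemann sum for (12) gives

$$\frac1n\sum_k\psi(Y_k)=\mathbf E\psi(B_\tau)+\frac1{2n}\sum_{k=0}^{n-1}\Delta_k(g)+o(1)\quad\text{in }L^1.$$

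Put $G=\frac1n\sum_k|Y_k|$. Apply the Lemma and let $\eta\to0$. We obtain $\mathbf E(G-\kappa)_+\to0$ uniformly over all sequential heuristics, and $\mathbf E|G-\kappa|\to0$ for $A1$.

The right side of (7) is at most $G+\mu/(2\sqrt n)$, which proves the first claim. For $A1$ with $\mu=0$ it equals $G$, which proves the second claim in that case.

(ii) Consider $A1$ with $\mu\sqrt n\to\infty$. The last term of (7) tends to 0 in $L^1$ by (6) and (9). It remains to show that $\frac1n\mathbf E\sum_k(-s_{j_k}Y_k)_+\to0$.

Let $g_1$ be 0 on $(-\infty,-\eta]$, 1 on $[0,\infty)$ and linear in between. Suppose $k\le(1-\eta)n$, $s_{j_k}=1$ and $Y_k\le-\eta$. Then all free particles lie in $(-\infty,-\eta]$. By the symmetry of $B$, this forces $\Delta_{k-1}(g_1)\le-\eta/2$, which has probability $o(1)$ by part (c) of the Lemma. The case $s_{j_k}=-1$, $Y_k\ge\eta$ is the mirror image.

So the expected fraction of steps with $s_{j_k}Y_k\le-\eta$ is at most $\eta+o(1)$. By (8) and the Cauchy–Schwarz inequality, the quantity in question is at most $\eta+\sqrt{\eta+o(1)}$. Let $\eta\to0$. ∎

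**5. Bounds for the constant.** We know no closed form for $\kappa$. The following bounds can be checked with a table of the normal distribution function $\Phi$ and its density $\varphi$.

PROPOSITION 3. We have $0.647<\kappa<0.697$. In particular, $\kappa>2/\pi$.

*Proof.* (i) Let $Z$ be standard normal and $x,a\ge0$. Then

$$\mathbf E|x+aZ|\ge\mathbf E[(x+aZ)\operatorname{sgn}(1+Z)]=(2\Phi(1)-1)x+2\varphi(1)a.$$

Apply this to $B_1$ at time $\tau$, with $x=|B_\tau|$ and $a=\sqrt{1-\tau}$. It gives

$$\sqrt{2/\pi}\ge(2\Phi(1)-1)\kappa+\tfrac43\varphi(1),$$

so $\kappa<0.6962$.

(ii) For $0<t<1$ and $x\ge0$, put $u(t,x)=\mathbf P\{\tau>t,\ |B_t|\le x\}$. This function is continuous, and $u\ge2\Phi(x/\sqrt t)-1-t$. Letting $\varepsilon\to0$ in (10) gives

$$u_t=\tfrac12u_{xx}-\mathbf 1\{x>\beta(t)\}$$

in the sense of distributions on $x>0$. On the open set where $u<1-t$ we have $x<\beta(t)$. There $u$ is therefore a classical solution of the heat equation.

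We use the following comparison principle. Let $t_1<1$, and let $\underline u$ be a classical subsolution of the heat equation on $(0,t_1]\times[0,\infty)$, that is, $\underline u_t\le\frac12\underline u_{xx}$. Suppose that:

- $\underline u(t,0)=0$ and $\underline u\le1-t$;
- $\underline u<0$ for large $x$, uniformly for $t$ in compact subsets of $(0,t_1]$;
- $\sup_x(\underline u-u)_+\to0$ as $t\to0$.

Then $\underline u\le u$. To see this, consider $\underline u-u-\varepsilon t$ on $[t_0,t_1]\times[0,\infty)$. A positive supremum is attained at a point with $x>0$ and $u<1-t$. If $t>t_0$ there, then $(\partial_t-\frac12\partial_{xx})(\underline u-u)\ge\varepsilon$ at that point, which is impossible. So it is attained at $t=t_0$. Now let $\varepsilon$ and $t_0$ tend to 0.

(iii) For $t\le1/2$ take

$$\underline u_1(t,x)=\mathbf E\big[\operatorname{sgn}(x+B_t)-\tfrac14(x+B_t)|x+B_t|\big]=2\Phi(z)-1-\tfrac t4m(z),$$

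where $z=x/\sqrt t$ and $m(z)=(z^2+1)(2\Phi(z)-1)+2z\varphi(z)$. This function solves the heat equation, and only the condition $\underline u_1\le1-t$ needs checking.

For fixed $z$ that condition is linear in $t$ and holds at $t=0$. At $t=1/2$ it reads

$$F(z):=4(1-\Phi(z))+m(z)/4\ge1.$$

The function $F$ is convex for $z\ge0$, with $F(1.3)>1.04$ and $0<F'(1.3)<0.011$. Its tangent at $1.3$ therefore stays above 1 on $z\ge0$, as required.

For $t<1$ take

$$\underline u_2(t,x)=1.107\,(1-t)\,\Psi(x/\sqrt{1-t}),\qquad\Psi(z)=z-z^3/6-z^5/120.$$

It is a subsolution because $\Psi''-z\Psi'+2\Psi=z^5/40\ge0$. The maximum of $\Psi$ on $z\ge0$ is attained at $z^2=\sqrt{60}-6$ and is less than $0.9033$. Hence $\underline u_2\le1-t$. The condition at $t\to0$ follows from $\underline u_2\le\min(1,\,1.107x)$.

(iv) The integrand in (12) equals $(2/\eta^2)\int_0^\eta u(t,x)\,dx$. Let $\eta\to0$ and apply Fatou's lemma:

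$$\kappa\ge\frac12\int_0^{1/2}\partial_x\underline u_1(t,0)\,dt+\frac12\int_{1/2}^1\partial_x\underline u_2(t,0)\,dt=\frac{11}{12\sqrt\pi}+\frac{1.107}{6\sqrt2}>0.647.\qquad∎$$

*Corollary.* Let $h=0$. Let the $J_{ij}$ have a fixed symmetric law of variance $\sigma^2>0$ that is bounded or normal. Take any family of $e^{o(n)}$ sequential heuristics, chosen independently of $J$. With probability tending to 1, the best of their outputs has $H\le(\kappa+o(1))\sigma n^{3/2}$. In the normal case, $K(f,x_{A1})\to1-\kappa/P_*$ in probability.

*Proof.* By Propositions 1 and 2, $V_n(0)=(\kappa+o(1))\sigma n^{3/2}$. Apply (3) with $\lambda=\varepsilon n^{3/2}$ and take a union bound. The last claim follows from Proposition 2 and the convergence of the optimum to $P_*$. ∎

Thus in these models $e^{o(n)}$ randomized restarts do not improve the constant. Nor does trying all starting vertices or edges. With the numerical value of $P_*$, the limit of $K$ lies between $0.08$ and $0.16$.

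*Remark.* The original $A1$ breaks ties using $c$, which a sequential heuristic does not know. For normal coefficients, ties almost surely occur only in the first step. The two tail bounds of Proposition 1, summed over the $2n$ possible first moves, show that for centred normal coefficients and $h=0$ the original rule has the same limit in probability.

**6. Problems with a prescribed linear part.** In the first test set of Palubeckis (1992), it is $c$ that is independent of the $q_{ij}$. The vector $h$ then carries information about the row sums, and Proposition 1 does not apply.

In this section the $q_{ij}$ are independent standard normal and $c$ is fixed. An *informed* heuristic is a sequential heuristic that is given $c$ and all row sums $b_i$ at the start. Heuristic $A1$ is informed, and so is each pass of $A2$.

For a word $e\in\{0,1\}^n$, define the pass $P(e)$ as follows.

Step 1. Set $k=1$ and $a_i=c_i$, and compute the row sums $b_i$.

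Step 2. Let $m=n-k+1$ and $r=e_k+\dots+e_n$. If $m\ge3$, give each free index the score $a_i+b_i(r-1)/(m-2)$. Otherwise keep the previous scores.

Step 3. Choose a free index $j$ with the largest score if $e_k=1$, and with the smallest score if $e_k=0$. Set $x_j=e_k$.

Step 4. If $k=n$, stop. Otherwise, for each free $i$, add $e_kq_{ij}$ to $a_i$ and subtract $q_{ij}$ from $b_i$. Increase $k$ by 1 and return to Step 2.

The score is that of Palubeckis. Up to ties, his $A2$ runs $P(e)$ for the words $1\dots10\dots0$.

Our heuristic $A3$ uses other words. Let $L$ be the largest integer with $(L+1)^L\le n$, and put $d=\lceil n/L^2\rceil$. Divide the positions into $L$ consecutive blocks whose lengths differ by at most one. Call a word *regular* if each block is a run of ones, of length divisible by $d$, followed by zeros. Heuristic $A3$ runs $P(e)$ for every regular word and returns the best result. There are at most $n$ such words, so it takes $O(n^3)$ operations.

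PROPOSITION 4. Let $n\ge4$, let the $q_{ij}$ be independent standard normal, and let $c$ be fixed.

(a) The pass $P(e)$ maximizes $\mathbf Ef$ over all informed heuristics that assign the values $e_1,\dots,e_n$ in this order.

(b) Suppose $\sum c_i^2\le n^2$, and fix $C$. For every family of at most $n^C$ informed heuristics, the expected value of the best output is at most $\mathbf Ef(x_{A3})+o(n^{3/2})$. In particular, this bound holds for $A1$ and $A2$.

*Proof.* (i) *Reduction to particles.* On $m\ge3$ indices, an array $q$ with row sums $b_i$ has the orthogonal decomposition

$$q_{ij}=\frac{b_i+b_j}{m-2}-\frac{\sum_lb_l}{(m-1)(m-2)}+z_{ij}, \tag{13}$$

where $z$ has zero row sums. Hence on the shell $\sum x_i=r$,

$$f(x)=f_r+\sum_iy_ix_i+\sum_{i<j}z_{ij}x_ix_j,\qquad y_i=c_i+b_i\frac{r-1}{n-2}.$$

The constant $f_r$ is determined by $b$ and satisfies $|f_r|\le|\sum b_i|$. The array $z$ is standard Gaussian in the space of arrays with zero row sums, and is independent of $b$.

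Suppose $m\ge4$ variables are free, $r$ ones remain to be placed, and step $k$ sets $x_j=e_k$. The revealed row $(z_{ij})_i$ is Gaussian and exchangeable. Its sum is 0 and its entries have variance $(m-3)/(m-1)$. So we may write

$$z_{ij}=\sqrt{(m-3)/(m-2)}\,(\xi_i-\bar\xi),$$

where the $\xi_i$ are $m-1$ independent standard normal variables with average $\bar\xi$.

The rest of $z$ has row sums $-z_{ij}$, whose total is 0. Decompose it by (13). Its component with zero row sums is the projection of $z$ on a subspace where row $j$ vanishes. That component is therefore again standard Gaussian and independent of the revealed row. The linear coefficient $y_i$ increases by

$$z_{ij}\Big(e_k-\frac{r-e_k-1}{m-3}\Big)=\gamma_k(\xi_i-\bar\xi),\qquad\gamma_k=\frac{(m-2)e_k-r+1}{\sqrt{(m-2)(m-3)}}.$$

For $m\le3$ we have $z=0$, and we put $\gamma_k=0$. In all cases

$$\gamma_k^2\le2,\qquad\gamma_k^2=(e_k-r/m)^2+O(1/m). \tag{14}$$

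Substituting (13) into Step 4 shows that the $y_i$ equal the scores up to a common shift.

Now let the $y_i$ move by $\gamma_k\xi_i$ instead, which is another common shift. For every informed heuristic confined to a fixed shell $r$, we obtain

$$f(x)=f_r+\sum_ke_ky_{j_k}-N, \tag{15}$$

where $y_{j_k}$ is taken at the moment of its removal. The $k$-th increment of $N$ is $\gamma_k\bar\xi$ times the number of ones still to be placed. So $N$ is the final value of a martingale with conditionally Gaussian increments, whose conditional variances sum to at most $n^2$.

(ii) *A fixed word.* Here the $\gamma_k$ are deterministic. The largest expected value of the sum in (15) is $V^e_1(y)$, where $V^e_{n+1}=0$ and

$$V^e_k(y)=\max_j\{e_ky_j+\mathbf EV^e_{k+1}(y_{-j}+\gamma_k\xi)\}.$$

By induction, these functions are invariant under permutations, and are nondecreasing and 1-Lipschitz in each coordinate. If $e_k=1$, the Lipschitz property shows that the largest $y_j$ attains the maximum. If $e_k=0$, monotonicity shows that the smallest does. This proves (a).

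As in Proposition 1, the probability that a given rule collects more than $V_1^e(y)+\lambda$ in this game is at most $\exp(-\lambda^2/(2n^2))$.

(iii) *Rounding a word.* Replace each heuristic of the family by $n+1$ copies, one for each shell. A copy follows the original until its shell forces the remaining values. One copy always reproduces the original output. So it suffices to treat polynomially many heuristics, each confined to a fixed shell. Let $A$ be one of them and $e$ its random word.

Let $t_k(e)=\sum_{l<k}\gamma_l^2$. On an enlarged probability space, the position of particle $i$ before step $k$ is $y_i+B_i(t_k(e))$. Here $y$ is the initial vector and the $B_i$ are independent Brownian motions. The $k$-th choice of $A$ is made at the stopping time $t_k(e)$.

Obtain a regular word $e^*$ from $e$ by rounding the number of ones in each block down to a multiple of $d$. For positions $k,k'$ in the same block, we claim

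$$|t_k(e)-t_{k'}(e^*)|\le\delta n,\qquad\delta=O(L^{-1/2}). \tag{16}$$

Within a block, the values of $r$ and of $m$ for the two words vary by $O(n/L)$. While $m\ge n/\sqrt L$, the ratios $r/m$ therefore vary by $O(L^{-1/2})$. The numbers of ones in the block differ by less than $d$. By (14), the sums of $\gamma_k^2$ over the block differ by $O(nL^{-3/2})$. The last $n/\sqrt L$ steps and an incomplete block contribute $O(n/\sqrt L)$. This proves (16).

(iv) *Simulation.* For each regular word $e'$, define a rule $A_{e'}$ in the game of part (ii). The game starts from the positions $y_i+B_i(\delta n)$ and is driven by the motions $B_i(\delta n+\cdot)$. At the start of each block, the rule checks whether $A$ has already made all its choices for that block. If so, it removes the same particles, beginning with those that $A$ set to 1. After the first failed check it continues arbitrarily. This rule does not anticipate the future.

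By (16), no check fails when $e'=e^*$. Then $A$ and $A_{e^*}$ remove each particle at times at most $2\delta n$ apart. They give different values to at most $Ld=o(n)$ particles.

Let $O_i$ be the largest oscillation of $B_i$ over subintervals of $[0,3n]$ of length $2\delta n$. Since $\delta\to0$, Brownian scaling gives $\mathbf EO_i=o(\sqrt n)$. By Gaussian concentration and the tail bound in (ii), the following hold outside an event of probability smaller than every power of $1/n$:

- $\sum O_i=o(n^{3/2})$;
- $\sum b_i^2$ and $\sum_i\sup_{t\le3n}(y_i+B_i(t))^2$ are $O(n^2)$;
- $|N|$ and $|\sum b_i|$ are at most $n^{5/4}$;
- for every regular $e'$, the rule $A_{e'}$ collects at most $V_1^{e'}(y+B(\delta n))+n^{5/4}$.

By the first two bounds and the Cauchy–Schwarz inequality, the amounts collected by $A$ and $A_{e^*}$ differ by $o(n^{3/2})$. Let $y^*$ be the initial vector for the shell of $e^*$. Its $\ell_1$ distance from $y+B(\delta n)$ is at most

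$$\sum O_i+\frac{Ld}{n-2}\sum|b_i|=o(n^{3/2}).$$

By (15), the Lipschitz property and part (ii),

$$f(x_A)\le V_1^{e^*}(y^*)+o(n^{3/2})\le\mathbf E[f(x_{A3})\mid b]+o(n^{3/2}).$$

A union bound makes this hold for the whole family at once. Since $\mathbf E\max_xf(x)^2=O(n^4)$, the exceptional event contributes $o(1)$ to the expectation. This proves (b). ∎

**7. Conclusions.** When the quadratic coefficients are i.i.d., symmetric, integrable and independent of the gradient at the centre, steepest ascent is the best sequential heuristic in expectation. On the random max-cut problems of Section 4, its value is governed by one constant $\kappa$, which is also the limit of the whole class. A heuristic that gains more to leading order must look at coefficients joining two free variables.

Two questions remain open. In the model of Section 6 we have not determined the limiting value of $A1$, nor whether $A3$ is strictly better. It would also be useful to know the optimal constant when a heuristic may inspect the row of a variable just before choosing its value.
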